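\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\INN}{\mathrm{INN}}
\newcommand{\HACF}{\mathcal{H}\text{-}\mathrm{ACF}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Mbar}{\overline{\mathcal{M}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Tri}{\mathcal{T}^\infty}
\newcommand{\Sc}{\mathcal{S}_{\mathrm{c}}}

\title{A Short Proof That Coupling-based Invertible Neural Networks\\
Are Universal Diffeomorphism Approximators}
\author{Claude}
\date{Autonomous unpublished manuscript}

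\begin{document}
\maketitle

\begin{abstract}
Invertible neural networks built from coupling flows have very restricted
layers. Teshima et al.\ (2020) proved that they nevertheless approximate
diffeomorphisms in $L^p$, by reducing a general diffeomorphism to maps that
change one coordinate and then approximating such maps by affine couplings.
We give short, elementary proofs of both steps. The reduction follows from one
identity: on a compact set and up to affine maps, the target equals
$b^n\circ c\circ a^n$, where $a$, $b$, $c$ are close to the identity. The
approximation follows from one limit: a composition of three affine couplings
converges to a leaky ReLU whose slope depends on the other coordinates. No
differential equation, extension theorem, or result on diffeomorphism groups
is used. The limit is uniform, so the proof also gives universality in the
supremum norm, which Teshima et al.\ conjectured to fail.
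\end{abstract}

\section{Introduction}

An affine coupling flow (ACF) keeps some coordinates fixed and applies to the
others an affine map whose coefficients depend on the fixed ones. Its inverse
and its Jacobian determinant are explicit, which has made it a standard layer
of invertible neural networks \cite{Dinh,Glow}. Teshima, Ishikawa, Tojo, Oono,
Ikeda, and Sugiyama \cite{Teshima} proved that networks of ACFs and invertible
affine maps approximate in $L^p$ every $C^2$-diffeomorphism whose domain is
diffeomorphic to $\R^d$. Their result has two parts. An equivalence theorem,
valid for general layers, reduces the problem to targets that change a single
coordinate. A second theorem approximates these targets by ACFs.

Each part has its own difficulty.
(1) A diffeomorphism far from the identity has to be cut into factors close to
the identity. In \cite{Teshima,Ishikawa}, the target is extended to a compactly
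supported diffeomorphism, and the simplicity theorem of Herman, Thurston,
Epstein, and Mather is applied. The shorter proof of Lyu et al.\ \cite{Lyu}, for
smooth layers, still needs the extension and a path from it to the identity.
We instead write the factors down. There are only three different ones, and
two of them are cut-off conjugates of a dilation.
(2) An ACF is affine along each line that it transforms, so it cannot bend
that line. In \cite{Teshima}, this is overcome with discontinuous couplings,
which lose uniform convergence and make the passage to compositions delicate.
We produce a bend from three continuous couplings, after which piecewise
linear interpolation finishes the proof.

\paragraph{Our contributions.}
\begin{enumerate}
\item We prove the equivalence theorem \cite[Theorem~1]{Teshima}, in both
norms, using only the contraction principle, the inverse function theorem,
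change of variables, cut-off functions, and mollifiers.
\item We prove the universality of ACFs \cite[Theorem~2]{Teshima} by a direct
construction. It works in the supremum norm and needs no regularity of the
coefficient functions.
\end{enumerate}
No result of \cite{Teshima} is used in the proofs.

\section{Preliminary and goal}

This section recalls the setting of \cite{Teshima}. We fix $d\ge2$. A point of
$\R^d$ is written $z$, or $(x,y)$ with $x\in\R^{d-1}$ and $y\in\R$. We put
$y_+:=\max\{y,0\}$ and write $e_k$ for the standard basis vectors. For a map
$a$, the symbol $a^n$ denotes its $n$-fold composition.

\subsection{Networks based on coupling flows}

\paragraph{Affine coupling flows.}
For $s,t\colon\R^{d-1}\to\R$, let
\[
\Psi_{s,t}(x,y):=\bigl(x,\;e^{s(x)}y+t(x)\bigr).
\]
For a set $\cH$ of such functions, put $\HACF:=\{\Psi_{s,t}:s,t\in\cH\}$.

\begin{definition}[Invertible neural networks]
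Let $\Aff$ be the group of invertible affine maps of $\R^d$. A set $\cG$ of
invertible maps of $\R^d$ gives the model
\[
\INN_\cG:=\{W_1\circ g_1\circ\cdots\circ W_n\circ g_n:
n\ge1,\ g_i\in\cG,\ W_i\in\Aff\}.
\]
\end{definition}

\paragraph{Regularity of the layers.}
We call $g\colon\R^d\to\R^d$ a \emph{piecewise $C^1$-diffeomorphism} if there
are open sets $V_i$ such that they cover $\R^d$ up to a null set, each compact
set meets only finitely many of them, and $g$ agrees on $V_i$ with a
$C^1$-diffeomorphism $\tilde g_i$ from an open neighborhood of
$\overline{V_i}$ onto its image. The definition in \cite{Teshima} imposes
these conditions and some others, which we do not need.

\subsection{Goal: universality for diffeomorphisms}

For a compact set $K$ and $p\in[1,\infty)$, let $\|\cdot\|_{p,K}$ and
$\|\cdot\|_{\sup,K}$ be the $L^p$ norm and the supremum norm on $K$.

\begin{definition}[Universality]
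A set of maps $\cM$ \emph{approximates} a map $f$ with domain $U_f$ in $L^p$ if
$\inf_{g\in\cM}\|f-g\|_{p,K}=0$ for every compact $K\subset U_f$. It is
\emph{$L^p$-universal} for a class if it approximates each member in $L^p$.
Using $\|\cdot\|_{\sup,K}$ instead defines \emph{$\sup$-universality}. A set
$\cM$ of measurable maps of $\R^d$ is \emph{distributionally universal} if, for
each absolutely continuous probability measure $\mu$, the set
$\{g_*\mu:g\in\cM\}$ is weakly dense among all probability measures on $\R^d$.
\end{definition}

\begin{definition}[Target classes]\leavevmode
\begin{itemize}
\item $\cD^r$ ($1\le r\le\infty$) consists of the $C^r$-diffeomorphisms
$f\colon U_f\to f(U_f)\subset\R^d$ whose domain is an open subset of $\R^d$
that is $C^r$-diffeomorphic to $\R^d$.
\item $\Tri$ consists of the $C^\infty$ maps $\R^d\to\R^d$ whose $k$-th
component, for each $k$, depends only on $z_1,\dots,z_k$ and increases
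strictly in $z_k$.
\item $\Sc^r$ ($0\le r\le\infty$) consists of the $C^r$-diffeomorphisms of
$\R^d$ (homeomorphisms if $r=0$) that have the form $(x,y)\mapsto(x,u(x,y))$
and equal $\Id$ outside a compact set.
\end{itemize}
\end{definition}

In the last case, $u(x,\cdot)$ is continuous, injective, and equal to the
identity for large $|y|$, so it is strictly increasing. In particular,
$\Sc^\infty\subset\Tri$.

\section{Main results}

The three theorems below contain Theorems~1--3 of \cite{Teshima} and are
numbered in the same way.

\subsection{First main result: Equivalence of universalities}

\begin{theorem}[Equivalence]\label{thm:equiv}
Let $p\in[1,\infty)$, and let $\cG$ be a set of invertible maps of $\R^d$.
\begin{enumerate}[(A)]
\item Suppose that $\cG$ consists of piecewise $C^1$-diffeomorphisms. If
$\INN_\cG$ is $L^p$-universal for one of $\cD^1$, $\cD^2$, $\Tri$,
$\Sc^\infty$, then it is $L^p$-universal for all four.
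\item The same holds for $\sup$-universality, with no condition on $\cG$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:equiv}. The original statement does not list
$\cD^1$, and it assumes in (B) that the layers are locally bounded.

\subsection{Second main result: Universality of affine coupling flows}

\begin{theorem}[Universality of ACFs]\label{thm:acf}
If $\cH$ is $\sup$-universal for $C_c^\infty(\R^{d-1})$, then $\INN_{\HACF}$ is
$\sup$-universal for $\Sc^0$, $\Tri$, and $\cD^1\supset\cD^2$. If the functions
in $\cH$ are also measurable, for example piecewise $C^1$, then $\INN_{\HACF}$
is $L^p$-universal for these classes for every $p\in[1,\infty)$.
\end{theorem}

The proof is in Appendix~\ref{app:acf}. The conclusion passes to $\INN_\cG$ for
any $\cG\supset\HACF$, which is the universality criterion of \cite{Teshima}.
The first assertion shows that the conjecture in \cite[Section~5.3]{Teshima} is
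false. For completeness, Appendix~\ref{app:dist} derives the usual consequence
for distributions.

\begin{theorem}[Distributional universality]\label{thm:dist}
A set of measurable maps of $\R^d$ that is $L^p$-universal for $\Tri$ is
distributionally universal. In particular, $\INN_{\HACF}$ is distributionally
universal under the two assumptions of Theorem~\ref{thm:acf}.
\end{theorem}

\section{Proof outline}

This section states all the intermediate results; the appendices prove them.
Let $\cM=\INN_\cG$, and let $\|\cdot\|_K$ stand for either $\|\cdot\|_{p,K}$
(the \emph{$L^p$ case}) or $\|\cdot\|_{\sup,K}$ (the \emph{$\sup$ case}). In the
$L^p$ case, we assume that $\cG$ consists of piecewise $C^1$-diffeomorphisms.
Let $\Mbar$ be the set of continuous maps $\R^d\to\R^d$ that $\cM$
approximates. Both proofs use the following closure properties.

\begin{lemma}\label{lem:closure}\leavevmode
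\begin{enumerate}[(i)]
\item A map that is, on each compact set, a uniform limit of elements of
$\Mbar$ belongs to $\Mbar$.
\item If $\Id\in\Mbar$, then $\Aff\subset\Mbar$.
\item Let $F_1,F_2\in\Mbar$. In the $L^p$ case, assume that $F_2$ is Lipschitz.
Then $F_2\circ F_1\in\Mbar$.
\end{enumerate}
\end{lemma}

\subsection{Proof outline for Theorem~\ref{thm:equiv}}

The substance of the theorem is the reduction of $\cD^1$ to $\Sc^\infty$. It
passes through one intermediate class, the \emph{near-identity maps}
\[
\cN^r:=\Bigl\{\Id+w:\ w\in C_c^r(\R^d,\R^d),\
\sup_z\|Dw(z)\|_{\mathrm{op}}<1\Bigr\},\qquad 1\le r\le\infty .
\]

\textit{From $\cD^r$ to $\cN^r$.}
Up to affine maps, $f$ agrees with a near-identity map $c$ on a small
neighborhood of a point. We push $K$ into that neighborhood by iterating a
slight contraction $a$ of $U_f$. We then apply $c$, and undo the contraction
inside $f(U_f)$ by iterating a slight expansion $b$.

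\begin{proposition}\label{prop:three}
For $f\in\cD^r$ and compact $K\subset U_f$, there are $a,b,c\in\cN^r$, an
integer $n\ge1$, and $W,W'\in\Aff$ such that
\[
f=W\circ b^n\circ c\circ a^n\circ W'\quad\text{on }K.
\]
\end{proposition}

\textit{From $\cN^r$ to $\Sc^r$.}
We switch on the components of $w$ one at a time.

\begin{proposition}\label{prop:coord}
Every element of $\cN^r$ is a composition of $d$ elements of $\Sc^r$ and
permutations of the coordinates.
\end{proposition}

Mollifying $w$ takes us from $\cN^1$ to $\cN^\infty$ and completes the
reduction. With $r=2$, the two propositions also give the exact factorization
in \cite[Theorem~4]{Teshima}.

\subsection{Proof outline for Theorem~\ref{thm:acf}}

For a continuous, compactly supported $s\colon\R^{d-1}\to\R$, define the
\emph{hinge}
\[
\Lambda_s(x,y):=
\begin{cases}
(x,\,y)&\text{if }y\le0,\\
(x,\,e^{s(x)}y)&\text{if }y\ge0.
\end{cases}
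\]

\textbf{Step 1. Make a hinge from three couplings.}
We want $\Psi_{s,0}$ to act only where $y>0$. So we shear the lower half of a
cube away from the support of $s$, apply $\Psi_{s,0}$, and shear back. The
middle layer multiplies $y$ by a bounded factor, and the two shears nearly
cancel if their profile is insensitive to such a factor. The profile
$y_+^\varepsilon$ has this property and tends to the unit step as
$\varepsilon\downarrow0$.

\begin{lemma}\label{lem:hinge}
Let $s\in C_c(\R^{d-1})$ and $R>0$. Choose a multiple $v\in\R^{d-1}$ of $e_1$
such that $s(x-v)=0$ for all $x\in[-R,R]^{d-1}$, and put
\[
P_\varepsilon(x,y):=\bigl(x-(1-y_+^\varepsilon)v,\;y\bigr).
\]
Then $P_\varepsilon^{-1}\circ\Psi_{s,0}\circ P_\varepsilon\to\Lambda_s$
uniformly on $[-R,R]^d$ as $\varepsilon\downarrow0$.
\end{lemma}

\textbf{Step 2. Interpolate with hinges.}
The piecewise linear interpolant in $y$ of an element of $\Sc^0$ can be
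written exactly with one hinge for each node.

\begin{lemma}\label{lem:interp}
Every element of $\Sc^0$ is a uniform limit of finite compositions of hinges
and maps $\Psi_{0,t}$ with continuous $t$.
\end{lemma}

\section{Related work and discussions}

\subsection{Earlier proofs of the equivalence theorem}

Ishikawa et al.\ \cite{Ishikawa} extended \cite{Teshima} to Sobolev norms and to
$C^1$ targets, again through the simplicity theorem. The simplest earlier proof
that we know is that of Lyu et al.\ \cite{Lyu}, which treats smooth layers in
the $C^k$ norm. It replaces the target by a compactly supported diffeomorphism
and cuts a path to the identity into small steps. Lui, Xu, and Zhang \cite{Lui}
subdivide a path in the same way on the unit square, obtaining it from Smale's
theorem. The existence of the path needs an argument, because the group of
compactly supported diffeomorphisms of $\R^d$ need not be connected; for $d=6$
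this follows from \cite{Milnor}. Proposition~\ref{prop:three} replaces the
extension, the path, and the subdivision together.

Its ingredients are classical. Shrinking an embedding toward its derivative
underlies the disc theorem \cite{Palais}, and spreading a local conjugacy by
iteration is standard in the linearization of contractions \cite{Sternberg}.
Proposition~\ref{prop:coord} is \cite[Proposition~3]{Teshima}, a global form of
the decomposition into primitive maps \cite[Theorem~10.7]{Rudin}. We only
replace the induction on principal minors by a telescoping product.
Lemma~\ref{lem:closure} uses the same triangle inequality as
\cite[Appendix~F]{Teshima}. It is shorter because, in the $L^p$ case, we need
it only for Lipschitz outer maps.

\subsection{Earlier constructions with affine couplings}

The idea of moving regions apart with a shear, so that one layer treats them
differently, comes from \cite{Teshima}. There the shear is a step function, and
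a separate four-layer construction based on Taylor's theorem supplies the
nonlinearity in $y$. Lemma~\ref{lem:hinge} replaces both devices. Lyu et
al.\ \cite{Lyu} obtain uniform, and even $C^k$, approximation after adding a
zero-padded coordinate. Matching a single-coordinate map one level at a time,
as in Lemma~\ref{lem:interp}, is the scheme of Hwang \cite{Hwang}, whose
networks have the leaky ReLU as a given layer.

\subsection{Universality in the supremum norm}

Uniform approximation can also be reached through vector fields. Its
holomorphic analogue is the Anders\'en--Lempert theorem on overshears
\cite{AL}. Cai and Tai \cite[Theorem~2.7]{CaiTai} characterize the fields whose
flows, together with affine flows, approximate all orientation-preserving
diffeomorphisms of $\R^d$. The field $(x,y)\mapsto(0,x_1y)$ meets their
criterion, and its flow maps are ACFs. Hence uniform approximation of these
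diffeomorphisms by ACF networks can be deduced from their theorem, and we claim
no priority for that fact. That route uses Lie brackets, splitting estimates,
and an earlier theorem on approximating diffeomorphisms by flows. To our
knowledge, the new points here are Lemma~\ref{lem:hinge} and the reduction
through Proposition~\ref{prop:three}.

\section{Conclusion}

The universality of coupling-based networks follows from two explicit formulas:
the factorization $b^n\circ c\circ a^n$ and the limit
$P_\varepsilon^{-1}\circ\Psi_{s,0}\circ P_\varepsilon\to\Lambda_s$. The argument
is qualitative. The shears $P_\varepsilon$ are very steep near $y=0$, so it
gives no control of derivatives or of the conditioning of the networks.

\appendix

\section{Proof of Lemma~\ref{lem:closure}: Approximation and composition}

\begin{proof}
Part (i) is the triangle inequality. Part (ii) holds because each $W\in\Aff$ is
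Lipschitz and $W\circ\cM\subset\cM$.

For (iii), let $K$ be compact and $g_1,g_2\in\cM$. Then $g_2\circ g_1\in\cM$ and
\[
\|F_2\circ F_1-g_2\circ g_1\|_K
\le\|F_2\circ F_1-F_2\circ g_1\|_K+\|(F_2-g_2)\circ g_1\|_K .
\]
The first term tends to $0$ with $\|F_1-g_1\|_K$. In the $L^p$ case this is the
Lipschitz bound, and in the $\sup$ case it is the uniform continuity of $F_2$ on
a compact neighborhood of $F_1(K)$. Fix $g_1$ with $\|F_1-g_1\|_K<1$ that makes
this term small. We can then make the second term small by choosing $g_2$,
provided that $g=g_1$ admits a compact set $K'$ and a constant $C$ with
\begin{equation}\label{eq:pull}
\|F\circ g\|_K\le C\|F\|_{K'}\quad\text{for all $F$ (measurable in the $L^p$
case).}
\end{equation}

In the $\sup$ case, $g_1(K)$ is bounded, and we take its closure as $K'$.

In the $L^p$ case, first let $g$ be a piecewise $C^1$-diffeomorphism; this
includes affine maps. Then $F\circ g$ is measurable, since it is so on each
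$V_i$. For the finitely many $V_i$ that meet $K$, put
$K_i:=K\cap\overline{V_i}$. Change of variables gives
\[
\int_K\|F\circ g\|^p\le\sum_i\int_{K_i}\|F\circ\tilde g_i\|^p
\le\sum_i\frac{1}{\min_{K_i}|\det D\tilde g_i|}\int_{\tilde g_i(K_i)}\|F\|^p .
\]
So \eqref{eq:pull} holds for every compact $K$, with
$K'=\bigcup_i\tilde g_i(K_i)$. Applying this to one layer after another gives
\eqref{eq:pull} for every $g\in\cM$.
\end{proof}

\section{Proof of Theorem~\ref{thm:equiv}: Equivalence of universalities}
\label{app:equiv}

\subsection{From $\cD^r$ to $\cN^r$}

We use the following \emph{cut-off observation}. Let $L$ be a compact subset of
an open set $\Omega\subset\R^d$, and let $h_j\colon\Omega\to\R^d$ be $C^r$ maps
with $h_j\to\Id$ and $Dh_j\to I$ locally uniformly. Then, for large $j$, the map
$h_j$ agrees on $L$ with an element of $\cN^r$. Indeed, fix
$\chi\in C_c^\infty(\Omega)$ equal to $1$ on $L$ and take $\Id+w_j$ with
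$w_j:=\chi\cdot(h_j-\Id)$, extended by zero. By the product rule, $Dw_j\to0$
uniformly.

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Let $\varphi\colon\R^d\to U_f$ be a $C^r$-diffeomorphism. After translating the
domain and composing $f$ with an affine map, which accounts for $W'$ and $W$, we
may assume $\varphi(0)=0$, $f(0)=0$, and $Df(0)=I$. Put $\psi:=f\circ\varphi$,
and take a closed ball $B$ centered at $0$ with $K\subset\varphi(B)$.

Consider the maps $\varphi(\lambda\varphi^{-1}(\cdot))$ on $U_f$ and
$\psi(\lambda^{-1}\psi^{-1}(\cdot))$ on $f(U_f)$. They and their Jacobians are
jointly continuous in $\lambda>0$ and the point, and both maps equal $\Id$ at
$\lambda=1$. The cut-off observation, with $L=\varphi(B)$ and $L=\psi(B)$, gives
$\lambda\in(0,1)$ and $a,b\in\cN^r$ such that
\begin{equation}\label{eq:ab}
a(\varphi(z))=\varphi(\lambda z),\qquad
b(\psi(z))=\psi(\lambda^{-1}z)\qquad(z\in B).
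\end{equation}

On a ball around $0$, the maps $z\mapsto f(\rho z)/\rho$ fix $0$, and their
Jacobians $Df(\rho z)$ tend uniformly to $I$ as $\rho\downarrow0$. By the
cut-off observation, one of them agrees near $0$ with some $c_0\in\cN^r$. For
that $\rho$, the map $c(z):=\rho\,c_0(z/\rho)$ lies in $\cN^r$ and agrees with
$f$ near $0$.

Choose $n$ so large that $c=f$ on $\varphi(\lambda^nB)$. For $z\in B$, all the
points $\lambda^kz$ with $k\ge0$ lie in $B$, so \eqref{eq:ab} gives
\[
\varphi(z)\ \overset{a^n}{\longmapsto}\ \varphi(\lambda^nz)\
\overset{c}{\longmapsto}\ \psi(\lambda^nz)\
\overset{b^n}{\longmapsto}\ \psi(z)=f(\varphi(z)).\qedhere
\]
\end{proof}

\subsection{From $\cN^r$ to $\Sc^r$}

\begin{proof}[Proof of Proposition~\ref{prop:coord}]
Each $\Id+w\in\cN^r$ is a $C^r$-diffeomorphism of $\R^d$: the equation
$z=z'-w(z)$ has a unique solution for every $z'$ by the contraction principle,
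and $I+Dw$ is everywhere invertible. Write $w=(w_1,\dots,w_d)$ and put
$h_k:=\Id+(w_1,\dots,w_k,0,\dots,0)$ for $0\le k\le d$. These maps also lie in
$\cN^r$, and
\[
\Id+w=(h_d\circ h_{d-1}^{-1})\circ\cdots\circ(h_1\circ h_0^{-1}),\qquad
h_k\circ h_{k-1}^{-1}=\Id+(w_k\circ h_{k-1}^{-1})\,e_k .
\]
The $k$-th factor is a compactly supported $C^r$-diffeomorphism that changes
only the $k$-th coordinate. Conjugating it by the exchange of the coordinates
$k$ and $d$ gives an element of $\Sc^r$.
\end{proof}

\subsection{The cycle of implications}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
We treat (A) and (B) together. Universality for $\cD^1$ implies that for
$\cD^2$, and universality for $\Tri$ implies that for $\Sc^\infty$, by
inclusion.

Assume universality for $\cD^2$, and let $\tau\in\Tri$. The Jacobian of $\tau$
may be singular, so consider $\tau+\varepsilon\,\Id$ with $\varepsilon>0$. This
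map lies in $\Tri$ and hence is injective. Its Jacobian is triangular with
diagonal entries at least $\varepsilon$. It therefore lies in $\cD^2$, and so in
$\Mbar$. Letting $\varepsilon\downarrow0$ gives $\tau\in\Mbar$ by
Lemma~\ref{lem:closure}(i).

Finally, assume $\Sc^\infty\subset\Mbar$. Since $\Id\in\Sc^\infty$, we have
$\Aff\subset\Mbar$. All elements of $\Aff$, $\Sc^\infty$, and $\cN^1$ have
bounded Jacobians and so are Lipschitz. Proposition~\ref{prop:coord} and
Lemma~\ref{lem:closure}(iii) thus give $\cN^\infty\subset\Mbar$. If
$\Id+w\in\cN^1$, the mollifications of $w$ are smooth, have compact support,
satisfy the same bound on the Jacobian, and converge uniformly to $w$. Hence
$\cN^1\subset\Mbar$ by Lemma~\ref{lem:closure}(i). By
Proposition~\ref{prop:three} and Lemma~\ref{lem:closure}(iii), every
$f\in\cD^1$ agrees on each compact $K\subset U_f$ with an element of $\Mbar$.
This is universality for $\cD^1$.
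\end{proof}

\section{Proof of Theorem~\ref{thm:acf}: Universality of affine coupling flows}
\label{app:acf}

\subsection{A hinge from three couplings}

\begin{proof}[Proof of Lemma~\ref{lem:hinge}]
Let $(x,y)\in[-R,R]^d$. Put $A:=\sup|s|$ and
$\alpha:=s\bigl(x-(1-y_+^\varepsilon)v\bigr)$. The inverse $P_\varepsilon^{-1}$
is obtained by replacing $v$ with $-v$, and
$(e^\alpha y)_+^\varepsilon=e^{\varepsilon\alpha}y_+^\varepsilon$. Hence
\[
P_\varepsilon^{-1}\circ\Psi_{s,0}\circ P_\varepsilon(x,y)
=\bigl(x+(1-e^{\varepsilon\alpha})\,y_+^\varepsilon\,v,\ \ e^\alpha y\bigr).
\]
If $y\le0$, then $\alpha=s(x-v)=0$, and the right-hand side equals
$\Lambda_s(x,y)$.

Let $y>0$. The error in the first component is at most
$(e^{\varepsilon A}-1)R^\varepsilon\|v\|$, which tends to $0$. The error in the
second is $|e^\alpha-e^{s(x)}|\,y$. Fix $\delta\in(0,R)$. For $y\le\delta$, this
error is at most $e^A\delta$. For $y\in[\delta,R]$, it tends to $0$ uniformly,
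because $y^\varepsilon\to1$ uniformly there and $e^s$ is uniformly continuous.
Since $\delta$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Interpolation with hinges}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Let $\tau(x,y)=(x,u(x,y))$ belong to $\Sc^0$, with $\tau=\Id$ outside
$(-R,R)^d$. Take equally spaced nodes $-R=y_0<\dots<y_m=R$. Let $u_m(x,\cdot)$
interpolate $u(x,\cdot)$ linearly between the nodes, and let $u_m(x,y)=y$ for
$|y|\ge R$. Since $u$ is uniformly continuous, the maps
$\tau_m(x,y):=(x,u_m(x,y))$ converge uniformly to $\tau$.

The slope of $u_m(x,\cdot)$ on $[y_{j-1},y_j]$ is positive. Write it as
$e^{\ell_j(x)}$ for $1\le j\le m$, and put $\ell_0=\ell_{m+1}=0$. Each $\ell_j$
is continuous and vanishes outside $(-R,R)^{d-1}$. With $t_j(x):=u(x,y_j)$,
define
\[
\Gamma_j:=\Psi_{0,t_j}\circ\Lambda_{\ell_{j+1}-\ell_j}\circ\Psi_{0,-t_j}
\qquad(0\le j\le m).
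\]
On the line $\{x\}\times\R$, the map $\Gamma_j$ fixes the points up to height
$t_j(x)$ and stretches the half-line above by the factor
$e^{\ell_{j+1}(x)-\ell_j(x)}$.

We claim that $\Gamma_j\circ\cdots\circ\Gamma_0$ equals $\tau_m$ for $y\le y_j$
and is affine in $y$ with slope $e^{\ell_{j+1}(x)}$ for $y\ge y_j$. For $j=0$
this holds because $t_0\equiv y_0$. If it holds for $j-1$, then
$\Gamma_{j-1}\circ\cdots\circ\Gamma_0$ equals $\tau_m$ for all $y\le y_j$, is
increasing in $y$, and sends the height $y_j$ to $t_j(x)$. So $\Gamma_j$ leaves
it unchanged for $y\le y_j$ and turns its slope into $e^{\ell_{j+1}(x)}$ for
$y\ge y_j$. This proves the claim. Since $\ell_{m+1}=0$, the case $j=m$ gives
$\tau_m=\Gamma_m\circ\cdots\circ\Gamma_0$.
\end{proof}

\subsection{Combining the two steps}

\begin{proof}[Proof of Theorem~\ref{thm:acf}]
We use Lemma~\ref{lem:closure} in the $\sup$ case, with $\cM=\INN_{\HACF}$. On a
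compact set, any continuous function is a uniform limit of functions in
$C_c^\infty(\R^{d-1})$, and hence of functions in $\cH$. Thus
$\Psi_{s,t}\in\Mbar$ for all continuous $s$ and $t$. In particular
$\Id\in\Mbar$, so $\Aff\subset\Mbar$.

The maps $P_\varepsilon^{\pm1}$ add a continuous function of $y$ to $x_1$. They
are conjugates of maps $\Psi_{0,t}$ by the exchange of $x_1$ and $y$, so they
lie in $\Mbar$. By Lemmas~\ref{lem:closure} and~\ref{lem:hinge}, every hinge
lies in $\Mbar$. By Lemmas~\ref{lem:closure} and~\ref{lem:interp}, we get
$\Sc^0\subset\Mbar$. Since $\Sc^\infty\subset\Sc^0$, Theorem~\ref{thm:equiv}(B)
gives $\sup$-universality for $\Tri$ and $\cD^1$.

If the functions in $\cH$ are measurable, then each layer is measurable and, by
Fubini's theorem, pulls null sets back to null sets. The networks are therefore
measurable, and
$\|\cdot\|_{p,K}\le\mathrm{vol}(K)^{1/p}\|\cdot\|_{\sup,K}$ gives the second
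assertion.
\end{proof}

\section{Proof of Theorem~\ref{thm:dist}: Distributional universality}
\label{app:dist}

This is the standard argument by triangular transport, as in
\cite[Appendix~A]{Teshima}.

\begin{proof}
Weak convergence of probability measures on $\R^d$ is metrized by
\[
\beta(\mu,\nu):=\sup\Bigl\{\Bigl|\int F\,d\mu-\int F\,d\nu\Bigr|:\
\sup|F|+\mathrm{Lip}(F)\le1\Bigr\}
\]
\cite[Theorem~11.3.3]{Dudley}. Let $\mu$ be absolutely continuous, $\nu$
arbitrary, and $\varepsilon>0$. There are finite mixtures $\mu',\nu'$ of
nondegenerate Gaussians such that the densities of $\mu$ and $\mu'$ are within
$\varepsilon$ in $L^1$ and $\beta(\nu,\nu')<\varepsilon$. To obtain them,
convolve $\mu$ and $\nu$ with a narrow Gaussian. Then replace $\mu$ and $\nu$ in
the convolutions by finitely supported measures, using the continuity of
translation in $L^1$.

For such a mixture $\eta$, let the $k$-th component of $Q_\eta(z)$ be the
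conditional distribution function of $z_k$ given $z_1,\dots,z_{k-1}$
\cite{Rosenblatt}. All marginals of $\eta$ are again finite Gaussian mixtures,
so $Q_\eta$ is a triangular $C^\infty$-diffeomorphism $\R^d\to(0,1)^d$. The
diagonal entries of its Jacobian are the conditional densities, which are
positive and whose product is the density of $\eta$. Hence $Q_\eta$ sends $\eta$
to the uniform distribution, and $T:=Q_{\nu'}^{-1}\circ Q_{\mu'}\in\Tri$
satisfies $T_*\mu'=\nu'$.

Take a compact $K$ with $\mu'(\R^d\setminus K)<\varepsilon$. The density of
$\mu'$ is bounded, so $L^p$-universality and H\"older's inequality give a map
$g$ in the model with $\int_K\|g-T\|\,d\mu'<\varepsilon$. Then
\[
\beta(g_*\mu,\nu)\le\beta(g_*\mu,g_*\mu')+\beta(g_*\mu',T_*\mu')+\beta(\nu',\nu)
\le\varepsilon+3\varepsilon+\varepsilon.\qedhere
\]
\end{proof}

\end{document}
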